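# Zero-energy spectral singularity beyond the mean field for lattices with random force constants of both signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-energy behaviour of the density of states is determined rigorously for harmonic lattices with independent force constants of both signs. Their common density is assumed to have compact support and bounded variation, and to be bounded below near zero. The lattice must satisfy a rigidity condition, which is verified for scalar vibrations on the square, simple cubic and f.c.c. lattices and for vector vibrations on the f.c.c. lattice. In two dimensions the density of states diverges logarithmically. In three dimensions it equals $g(0)+c_\pm|\varepsilon|^{1/2}+o(|\varepsilon|^{1/2})$, with $g(0)>0$. The pair $(c_+,c_-)$ is non-zero for all these scalar models, and for the vector f.c.c. model with a box distribution at almost every width that admits negative force constants. These are the forms predicted by Taraskin and Elliott within the coherent potential approximation.

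---

The dynamical matrix of an instantaneous configuration of a liquid is a random matrix with two special properties. Its rows sum to zero, and its eigenvalues have both signs. Zero energy, which is the acoustic band edge of a stable solid, then lies inside the band, and simulations show a sharp feature there in the density of states (DOS) [1–4]. Taraskin and Elliott [1] modelled this by a lattice with independent force constants, some of them negative. Using the coherent potential approximation (CPA), they found a square-root cusp in dimension $D=3$ and a logarithm in $D=2$, and proposed that these forms depend only on $D$. The cusp was later obtained for an unstable elastic continuum in the self-consistent Born approximation [3].

Rigorous results cover a different regime. For uniformly positive force constants, homogenization gives the Debye law at the band edge (see [5] and references therein). Wegner estimates for divergence-type operators assume positive coefficients and exclude zero energy [6]. When both signs occur, local resonances obstruct the usual homogenization theory (see the discussion in [7]). Does the singularity belong to the random matrix itself, or only to its mean-field treatment? In this Letter we prove the predicted asymptotic forms for the lattices and distributions specified below, which include the f.c.c. model of Ref. [1]. No expansion in the disorder is made.

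Consider displacements $u(x)\in\mathbb C^m$ of the sites $x\in\mathbb Z^D$, $D\ge2$, and bonds $e=(x,j)$, $1\le j\le J$. The strains and the Hamiltonian are
$$\nabla_eu=n_j\cdot[u(x+v_j)-u(x)],\qquad H=\nabla^*a\nabla ,\tag{1}$$
where $v_j\in\mathbb Z^D$ and $n_j\in\mathbb R^m$. Scalar vibrations have $m=1$ and $n_j=1$. For vector vibrations, $n_j$ is the unit vector along the bond. The force constants $a_e$ are independent and satisfy:

**(A)** Their common density $\rho$ has compact support and bounded variation, and $\rho\ge c_0>0$ on some interval $[-r,r]$.

Let $L=\nabla^*\nabla$, and let $\nabla(k)$ and $L(k)$, $k\in[-\pi,\pi]^D$, be the Fourier symbols. We call the lattice *admissible* if the following conditions hold.

**(L1)** $L(k)\ge c|k|^2$.

**(L2)** There is a finite set $B$ of bonds whose translates by a finite-index sublattice, called *cells*, are disjoint. There is a real displacement $\varphi=\nabla^*\psi$, with $\psi$ supported in $B$, such that $\nabla_e\varphi\ne0$ exactly for $e\in B$.

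**(L3)** If any one bond is deleted from the union of the cells, every strain $\nabla_e$ of the lattice is a finite linear combination of the strains of the bonds remaining in that union.

We show in Lemma 5 that the nearest-neighbour scalar hypercubic, scalar f.c.c. and vector f.c.c. lattices are admissible.

For $\operatorname{Im}z>0$, let $R(k,z)$ be the $m\times m$ symbol of the averaged Green function $\mathbb E(H+z)^{-1}$. The DOS measure per site, $\mathcal N$, is defined by
$$F(z)=\int\operatorname{tr}R(k,z)\frac{dk}{(2\pi)^D}=\int\frac{\mathcal N(d\varepsilon)}{\varepsilon+z}.\tag{2}$$
For a matrix or operator we write $\operatorname{Im}M=(M-M^*)/2i$.

**Theorem 1.** *Assume (A) and an admissible lattice. There are $z_0>0$ and a symmetric matrix $Q(k)$ of complex quadratic forms, with $\operatorname{Im}Q(k)\ge c|k|^2$, such that $R$ extends continuously to $\operatorname{Im}z\ge0$, $|z|\le z_0$, $(k,z)\ne(0,0)$. As $(k,z)\to(0,0)$ in this set,*
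$$R(k,z)=[Q(k)+z]^{-1}+o\big((|k|^2+|z|)^{-1}\big).\tag{3}$$

In particular, the spectral density at zero energy is of order $|k|^{-2}$ for small $k$. This is the mechanism proposed in Ref. [1]. Using principal powers, define the complex Debye coefficient
$$\chi=\frac1{2(2\pi)^D}\int_{|k|=1}\operatorname{tr}Q(k)^{-D/2}\,dS(k).\tag{4}$$

**Theorem 2.** *Under the same assumptions, $\mathcal N$ has a density $g$ on $(-z_0,z_0)$, continuous for $\varepsilon\ne0$. If $D=2$, then $\operatorname{Im}\chi<0$ and*
$$g(\varepsilon)=\Big(-\frac{\operatorname{Im}\chi}{\pi}+o(1)\Big)\ln\frac1{|\varepsilon|},\qquad\varepsilon\to0.\tag{5}$$
*If $D=3$, then $0<g(0)<\infty$ and*
$$g(\varepsilon)=g(0)+c_\pm|\varepsilon|^{1/2}+o(|\varepsilon|^{1/2}),\qquad\varepsilon\to0^\pm,\tag{6}$$
*with $c_+=\operatorname{Re}\chi$ and $c_-=\operatorname{Im}\chi$. For scalar vibrations, $\chi\neq0$.*

**Corollary.** *Let $D=3$, let the lattice be admissible, and let $a_e$ be uniform on $[1-\Delta,1+\Delta]$ with $\Delta>1$.*

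*(i) We have $\chi\ne0$ outside a relatively closed set of values of $\Delta$ of measure zero. For all large $\Delta$, both $c_\pm$ are negative, so $g$ has a sharp maximum at zero.*

*(ii) For the scalar simple cubic and f.c.c. lattices, $Q$ is a complex multiple $\sigma$ of the quadratic part of $L(k)$. The phase $\vartheta=\arg\sigma$ is continuous in $\Delta$ and takes every value in $(0,\pi/2)$. Up to a common positive factor, $c_+=\cos(3\vartheta/2)$ and $c_-=-\sin(3\vartheta/2)$.*

Part (ii) gives the singular term in Eq. (4) of Ref. [1], where the phase is $-\vartheta$. It also gives the change of shape at $\vartheta=\pi/3$.

The proof adds a uniform damping to the springs and then removes it. We scale the energy so that $\operatorname{supp}\rho\subset[-1,1]$. Let $R_s$ and $F_s$ refer to the force constants $a_e+s$, and put
$$\delta=\operatorname{Im}s,\qquad\eta=\operatorname{Im}z.$$
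Constants are independent of $s$ unless written $C_s$. At fixed damping we use the standard representation of the averaged Green function [8,9].

**Lemma 1.** *For $\delta>0$,*
$$R_s(k,z)=[\nabla(k)^*\Sigma_s(k,z)\nabla(k)+z]^{-1},\tag{7}$$
*where $\Sigma_s$ is bounded and continuous for all $k$ and $\eta\ge0$, and $\operatorname{Im}\Sigma_s\ge\delta$.*

*Proof.* Write the shifts on $L^2$ of the probability space as $e^{ip\cdot x}$, and let $\Pi$ project on functions of mean zero. The shifts are mixing, so the spectral measure of $p$ has no atoms on the range of $\Pi$. Let $\hat a=\operatorname{diag}_j(a_{(0,j)}+s)$. In this proof, $\nabla$ and $L$ are evaluated at $k+p$. Then $R_s$ is the compression of $(\nabla^*\hat a\nabla+z)^{-1}$ to the constants.

Choose $\lambda$ so large that $\|\hat a-i\lambda\|<\lambda$, and set $\Gamma=\Pi\nabla(i\lambda L+z)^{-1}\nabla^*$. We have $\|\Gamma\|\le1/\lambda$. By (L1) and dominated convergence, $\Gamma$ is strongly continuous in $(k,z)$ for $\eta\ge0$.

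Write the strain as $\xi=\xi_0+\nabla w$, with $\xi_0$ constant and $w=\Pi w$. The fluctuating part of the resolvent equation is $\Pi\nabla^*\hat a\xi+zw=0$, which gives $\xi=\xi_0-\Gamma(\hat a-i\lambda)\xi$. The mean part gives (7), with
$$\Sigma_s=\mathbb E\,\hat a\,[1+\Gamma(\hat a-i\lambda)]^{-1}.$$
The Neumann series proves boundedness and continuity. Finally, for $\eta>0$ we have $\langle\xi_0,\Sigma_s\xi_0\rangle=\langle\xi,\hat a\xi\rangle+z\|w\|^2$, whose imaginary part is at least $\delta|\xi_0|^2$. ∎

Let $Q_s(k)$ be the quadratic part of $\nabla(k)^*\Sigma_s(0,0)\nabla(k)$. The numerical range of $\nabla(k)^*\Sigma_s\nabla(k)$ lies in a sector strictly inside the upper half-plane, at distance at least $c\delta|k|^2$ from zero. Hence
$$\|R_s\|\le\frac{C_s}{|k|^2+|z|},\qquad R_s=[Q_s(k)+z]^{-1}+o\big((|k|^2+|z|)^{-1}\big).\tag{8}$$
At $k=z=0$ the equation for $\xi$ says that $\xi-\xi_0$ is a limit of stationary gradients and that $\hat a\xi$ is orthogonal to all such gradients. Thus $\Sigma_s(0,0)$ is the usual homogenized matrix. It is symmetric and, by the Lax–Milgram lemma, holomorphic for $s\notin[-1,1]$.

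The difficulty is to let $\delta\to0$. For Cauchy disorder, Lloyd's argument [10] replaces each real force constant by a damped one without changing the averaged Green function. A bounded distribution cannot be replaced in this way, because its mean is real. However, force balance within a cell allows individual springs to *amplify* while the cell as a whole still absorbs. We shall show that this freedom suffices.

Let $n=|B|$, $\mathbf i=(i,\dots,i)\in\mathbb C^n$ and $\kappa=1/(8n)$, and put
$$P_N=\{a\in\mathbb C^n:\operatorname{Im}a_e\ge0,\ |a_e|\le N\},\qquad\Phi(a)=\prod_e\min(1,\operatorname{Im}a_e)^{-7/8}.$$
We lift a box $I=\prod_e[\alpha_e,\beta_e]\subset[-1,1]^n$ into the complex domain by
$$(T_tx)_e=x_e+it\,d_e\prod_{e'}d_{e'}^{\,\kappa},\qquad d_e=\frac{(x_e-\alpha_e)(\beta_e-x_e)}{\beta_e-\alpha_e}.$$
For $0<t\le1$ we have $\Phi(T_tx)=t^{-7n/8}\prod_e d_e^{-63/64}$. Therefore, uniformly in $I$,
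$$\int_I\Phi(T_tx)\,dx\le Ct^{-n}.\tag{9}$$

**Lemma 2.** *There are $t_0,C>0$, depending only on $n$, with the following property. Let $f$ be holomorphic near $P_{11}$, and suppose $h=\operatorname{Re}f\ge-\lambda\Phi$ on $P_{11}$ for some $\lambda>0$. Then, for all $I$ and $0<t\le t_0$,*
$$\Big|\int_I[h(T_tx)-h(x)]\,dx\Big|\le Ct\,(|h(\mathbf i)|+\lambda).\tag{10}$$

*Proof.* Put $M=|h(\mathbf i)|+\lambda$. Fix $0<\theta\le\pi/16$ such that $\mu=\pi/(\pi-2\theta)<1+\kappa$. For $x\in[-1,1]^n$, consider the product of the sectors
$$a_e=x_e+r_ee^{i\phi_e},\qquad 0<r_e<10,\quad\theta<\phi_e<\pi-\theta.$$
Let $\omega$ be the product of their harmonic measures seen from $i$. The power $\mu$ maps each sector, after a translation and rotation, to a half-disc. So each factor of $\omega$ gives mass at most $Cy$ to $\{\operatorname{Im}a_e<y\}$, and $\int\Phi\,d\omega\le C$. Since $\int h\,d\omega=h(\mathbf i)$, it follows that $\int|h|\,d\omega\le CM$.

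Harnack's inequality in the half-discs now gives $|h(a)|\le CM\prod_e r_e^{-\mu}$ when all $r_e\le5$ and $2\theta\le\phi_e\le\pi-2\theta$. Interior gradient estimates then yield
$$|\partial_ef(a)|\le CMr_e^{-1}\prod_{e'}r_{e'}^{-\mu}\quad\text{when all }r_{e'}\le4,\ \ 3\theta\le\phi_{e'}\le\pi-3\theta.\tag{11}$$

Erect above each $[\alpha_e,\beta_e]$ the isosceles triangle with base angles $4\theta$. In it $|\arg d_e|\le4\theta$. For small $t$, therefore, $T_t$ maps the product of the triangles into $P_{11}$. By Cauchy's theorem, each integration in $\int_I[f(T_tx)-f(x)]dx$ can be moved to the two upper sides of its triangle.

On these sides, measure $r_e$ from the nearer endpoint. Then $|d_e|\le r_e$, and for small $t$ the segment from $x$ to $T_tx$ stays in the region (11), with comparable radii. Hence
$$|f(T_tx)-f(x)|\le CtM\prod_e r_e^{\kappa-\mu}.$$
Since $\kappa-\mu>-1$, the integral is at most $CtM$, uniformly in $I$. ∎

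Put $w_e=\nabla_e\varphi\neq0$ for $e\in B$. Consider the set of $a\in\mathbb C^n$ such that
$$\sum_e\operatorname{Im}a_e\,|\xi_e|^2>0\quad\text{whenever}\quad\xi\ne0,\quad\sum_ew_ea_e\xi_e=0.\tag{12}$$
It is an open cone containing the product $\mathbb C_+^n$ of upper half-planes. Let $U$ be its component containing $\mathbb C_+^n$.

If $|a_1|=\Lambda$ and all other coordinates equal $i$, the constraint gives $|\xi_1|^2\le C\Lambda^{-2}\sum_{e\ne1}|\xi_e|^2$. So, for large $\Lambda$, this whole circle lies in $U$. In particular,
$$(i,\dots,i,-i\Lambda,i,\dots,i)\in U\tag{13}$$
for each position of the exceptional entry.

Exhaust $U$ by increasing compact sets $U_N$ whose interiors cover $U$, and put $X_N=P_N\cup U_N$. Define weights $y_e(a)=1$ for $a\in U_N$, and $y_e(a)=\min(1,\operatorname{Im}a_e)$ on the rest of $X_N$. The function $\Phi_N=\prod_ey_e^{-7/8}$ is lower semicontinuous, and $\Phi_N\le\Phi$ on $P_N$. Write $\rho^n$ for the real law of one cell.

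**Lemma 3.** *For some $N$ there is a probability measure $\nu$ on $X_N$ such that $\int\Phi_N\,d\nu<\infty$ and $\int f\,d\nu=\int f\,d\rho^n$ for every $f$ holomorphic near $X_N$.*

*Proof.* Let $\mathcal H_N$ be the space of real parts of such functions. We first prove that, for some $N\ge11$,
$$h\in\mathcal H_N,\quad h\ge-\Phi_N\text{ on }X_N\quad\Longrightarrow\quad\int h\,d\rho^n\ge-N.\tag{14}$$
Suppose instead that $h_N=\operatorname{Re}f_N$ violates (14) for every $N$.

Apply the coarea formula to $\rho-c_01_{[-r,r]}$. It shows that the density of $\rho^n$ is $\int1_I\,\mathcal M(dI)$, where $\mathcal M$ is a finite positive measure on boxes with an atom at $I_0=[-r,r]^n$. By (9) and (10) at $t=t_0$,
$$-N>\int h_N\,d\rho^n\ge-C-C|h_N(\mathbf i)|.$$
Since $h_N(\mathbf i)\ge-1$, the numbers $M_N=h_N(\mathbf i)$ tend to $+\infty$.

We may take $f_N(\mathbf i)$ real. The functions $f_N/M_N$ equal $1$ at $\mathbf i$ and have real part at least $-1/M_N$ on $U_N$. A subsequence therefore converges locally uniformly on $U$ to a function $f$ with $f(\mathbf i)=1$ and $h=\operatorname{Re}f\ge0$.

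Use (9) and (10) again, now for any $t\le t_0$:
$$\int\mathcal M(dI)\int_I\frac{h_N+\Phi}{M_N}(T_tx)\,dx\le Ct+\frac{Ct^{-n}}{M_N}.$$
The integrand is non-negative. Keeping only $I_0$ and applying Fatou's lemma, we obtain $\int_{I_0}h(T_tx)\,dx\le Ct$.

On $\frac12I_0$, all the numbers $\operatorname{Im}(T_tx)_e$ are comparable with $t$. By Harnack's inequality, $h(\cdot+iv)\to0$ in $L^1(\frac12I_0)$ as $v\to0$ in the cone $\max v_e<2\min v_e$. We now use the reflection form of the edge-of-the-wedge theorem [11]: a function holomorphic in a wedge, whose real part tends to zero as a distribution on the open real edge, continues holomorphically across that edge. Near the origin, therefore,
$$f(a)=f(0)-i\sum_e\gamma_ea_e+O(|a|^2),\qquad\operatorname{Re}f(0)=0,\quad\gamma_e\in\mathbb R.$$
Harnack's inequality in a half-plane gives $h(t\mathbf i)\ge t$ for $0<t\le1$. Thus $\sum_e\gamma_e\ge1$.

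The functions $[f(ta)-f(0)]/t$ have non-negative real part on the connected cone $U$. As $t\to0$ they converge on $\mathbb C_+^n$ to $-i\sum\gamma_ea_e$. By the theorems of Montel and Vitali they converge on all of $U$, so $\sum\gamma_e\operatorname{Im}a_e\ge0$ on $U$. Summing over the $n$ points (13) gives $(n-1-\Lambda)\sum\gamma_e\ge0$, which is false for large $\Lambda$. This proves (14).

The measure now follows from the usual Hahn–Banach construction of representing measures [12]. For real continuous $v$ on $X_N$, set
$$q(v)=\inf\Big\{\int h\,d\rho^n+\lambda N:\ h\in\mathcal H_N,\ \lambda>0,\ v\le h+\lambda\Phi_N\Big\}.$$
This functional is sublinear, and (14) gives $\min v\le q(v)\le\max v$. A linear functional $\nu\le q$ is thus a probability measure. Testing it on $\pm h$ gives $\int h\,d\nu=\int h\,d\rho^n$. Testing it on continuous functions increasing to $\Phi_N$ gives $\int\Phi_N\,d\nu\le N$. ∎

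We call the *complex ensemble* the one in which the cells are independent with law $\nu$. Bonds outside the cells keep the law $\rho$ and have weight $y_e=0$. This ensemble yields the following estimates for the original problem.

**Lemma 4.** *There are $z_0,K,C>0$ such that, for $|s|,|z|\le z_0$ and $\delta,\eta>0$,*
$$R_s^*L(k)R_s\le C(K-\operatorname{Im}R_s),\tag{15}$$
$$\|\partial_sR_s\|\le C\delta^{-1/4}(1+\|R_s\|),\tag{16}$$
$$|\partial_s\partial_zF_s|\le C\delta^{-1/4}\int\frac{1+\|R_s\|}{\delta|k|^2+\eta}\,dk,\tag{17}$$
*where $R_s=R_s(k,z)$.*

*Proof.* We work in the complex ensemble. Put $A=\nabla^*(a+s)\nabla+z$ and
$$\mathcal E(u)=\sum_e(y_e+\delta)|\nabla_eu|^2+\eta\|u\|^2.$$

*Invertibility.* By (12) and compactness, there are $c,K_1>0$ such that
$$\sum\operatorname{Im}a_e|\xi_e|^2+K_1\Big|\sum w_ea_e\xi_e\Big|^2\ge2c|\xi|^2\qquad(a\in U_N).$$
For $\xi=\nabla u$, condition (L2) gives
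$$\langle\varphi,Au\rangle=\sum_{e\in B}[(a_e+s)w_e+z\psi_e]\xi_e,$$
where we have taken $\psi$ real. If $z_0$ is small, a cell with $a\in U_N$ therefore satisfies
$$\sum_{e\in B}\operatorname{Im}a_e|\xi_e|^2+2K_1|\langle\varphi,Au\rangle|^2\ge c\sum_{e\in B}|\xi_e|^2 .$$
On all other bonds $\operatorname{Im}a_e\ge y_e$. Summing over cells, we find
$$\mathcal E(u)\le C\big(\operatorname{Im}\langle u,Au\rangle+K\|Au\|^2\big).\tag{18}$$
Hence $A$ is bounded below. So is $A^*$, which is its complex conjugate. Thus $G=A^{-1}$ exists and, for fixed $z$, is bounded uniformly over configurations.

The matrix elements of $G$ are continuous on the compact product space of configurations. In the variables of any one cell they are holomorphic near $X_N$. Applying Lemma 3 to one cell after another and passing to the limit shows that *$\mathbb EG=R_s$ in the complex ensemble as well*. With the translation-invariant operator $S=K-\operatorname{Im}R_s$, Eq. (18) gives
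$$\mathbb E\,\mathcal E(Gb)\le C\langle b,Sb\rangle\tag{19}$$
for every deterministic $b\in\ell^2$.

*Mean strains.* By (L3), each bond $e$ has an associated finite union of cells $V=V(e)$, chosen periodically, with the following property. After any one bond is deleted from $V$, the strain $\nabla_e$ is a combination, with bounded coefficients, of the remaining strains in $V$. Let $y'\le y''$ be the two smallest weights in $V$. Deleting the weakest bond gives
$$(y''+\delta)|\nabla_eu|^2\le C\sum_{e'\in V}(y_{e'}+\delta)|\nabla_{e'}u|^2.\tag{20}$$
All weights are at most $1$, so Lemma 3 and independence of the cells give
$$\mathbb E(1/y'')\le\mathbb E(y'y'')^{-7/8}\le\mathbb E\prod_{e'\in V}y_{e'}^{-7/8}\le C.\tag{21}$$
For $u=Gb$ we have $|\mathbb E\nabla_eu|^2\le\mathbb E(1/y'')\,\mathbb E(y''|\nabla_eu|^2)$. Summing over $e$ and using (19)–(21) proves (15).

*Mean-square strains.* Let $b_{e'}=\nabla^*1_{e'}$, with $e'\in V$. For $v=Gb_{e'}$, Eq. (18) gives
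$$\mathcal E(v)\le C|\nabla_{e'}v|+C\le C\,[\mathcal E(v)/(y'+\delta)]^{1/2}+C.$$
Hence $\mathcal E(v)\le C/(y'+\delta)$, and by (20),
$$|\nabla_eGb_{e'}|^2\le\frac{C}{(y'+\delta)(y''+\delta)}\le C\delta^{-1/4}(y'y'')^{-7/8}.\tag{22}$$
The last expression depends only on the force constants in $V$.

Choose $y_0>0$ with $\nu(\min_ey_e\ge y_0)>0$. Resample the cells in $V$ independently from $\nu$ conditioned on this event. Denote the new force constants by $\tilde a$ and the new solution by $\tilde u$. The resolvent identity reads
$$\nabla_eu=\nabla_e\tilde u-\sum_{e'\in V}(a_{e'}-\tilde a_{e'})(\nabla_eGb_{e'})\,\nabla_{e'}\tilde u.$$
The field $\tilde u$ is independent of the original force constants in $V$. Its law is that of $u$ conditioned on an event of probability bounded below, on which all weights in $V$ are at least $y_0$. Equations (21) and (22) therefore give
$$\mathbb E|\nabla_eu|^2\le C\delta^{-1/4}\sum_{e'\in V}\mathbb E|\nabla_{e'}\tilde u|^2\le C\delta^{-1/4}\sum_{e'\in V}\mathbb E\,y_{e'}|\nabla_{e'}u|^2.$$
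Sum over $e$ and use (19). Since $G^T=G$, the result applied to $\bar b$ gives the same bound for $G^*b$. Thus, in the complex ensemble,
$$\mathbb E\,G^*LG+\mathbb E\,GLG^*\le C\delta^{-1/4}S.\tag{23}$$

*Derivatives.* We have $\partial_sR_s=-\mathbb E\,GLG$. By (23) and the Cauchy–Schwarz inequality,
$$|\langle b',\partial_sR_sb\rangle|\le C\delta^{-1/4}\langle b',Sb'\rangle^{1/2}\langle b,Sb\rangle^{1/2}.$$
The symbols are continuous in $k$, so localizing $b$ and $b'$ near one wavevector gives (16).

Let $\tau$ be the expected trace per site, and write $\|X\|_2^2=\tau(X^*X)$. Put $W=(\delta L+\eta)^{-1/2}$. For $u=Gb$, Eq. (18) gives $\|W^{-1}u\|^2\le C\|W^{-1}u\|\|Wb\|+C\|Wb\|^2$. So $G=WMW$ with $\|M\|\le C$. By cyclicity of the trace,
$$|\partial_s\partial_zF_s|=2\big|\tau(L^{1/2}GW\,M\,WGL^{1/2})\big|\le C\|L^{1/2}GW\|_2\,\|L^{1/2}G^*W\|_2 .$$
By (23), the right side is at most $C\delta^{-1/4}\tau(WSW)$. This proves (17). ∎

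The negative power of $\delta$ in (16) is integrable, so the damping can now be removed.

*Proof of Theorem 1.* Integrate (16) along the segment from $iz_0/2$ to $s$. Gronwall's inequality and (8) give
$$\|R_s(k,z)\|\le\frac{C}{|k|^2+|z|},\tag{24}$$
uniformly in $s$. Insert this into (16), and join two small values $s,s'$ by a path that goes up by $|s-s'|$, across, and down. We obtain
$$\|R_s-R_{s'}\|\le\frac{C|s-s'|^{3/4}}{|k|^2+|z|}.\tag{25}$$
For $\eta>0$ this includes $s'=0$, by continuity. Thus $R_s\to R$ uniformly away from $(k,z)=(0,0)$, and Lemma 1 gives the continuous extension of $R$.

In (25) replace $(k,z)$ by $(\lambda k,i\lambda^2)$, multiply by $\lambda^2$ and let $\lambda\to0$. For $s,s'$ in the open upper half-disc, Eq. (8) yields
$$\|[Q_s(k)+i]^{-1}-[Q_{s'}(k)+i]^{-1}\|\le C|s-s'|^{3/4}.$$
Shrink the half-disc until the right side is at most $1/4$, and fix one $s'$ in it. For small $k$, the second inverse is within $1/4$ of $-i$. Hence $\|Q_s(k)+i\|\le2$ for these $k$ and all $s$. It follows that the coefficients of $Q_s$ are uniformly Hölder continuous in $s$, with exponent $3/4$. Define $Q=\lim_{s\to0}Q_s$.

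Multiplying (15) by $(R_s^{-1})^*$ and $R_s^{-1}$ gives
$$L(k)\le C\big[K(R_s^{-1})^*R_s^{-1}+\operatorname{Im}R_s^{-1}\big].$$
At fixed $s$, let $z\to0$, divide by $|k|^2$ and let $k\to0$ along a ray. By (7) and (L1), $\operatorname{Im}Q_s(k)\ge c|k|^2$, with $c$ independent of $s$. The same bound holds for $Q$.

Finally, (8), (25) and the Hölder bound on $Q_s$ give
$$\limsup_{(k,z)\to0}\,(|k|^2+|z|)\,\|R-(Q+z)^{-1}\|\le C|s|^{3/4}.$$
Letting $s\to0$ proves (3). ∎

*Proof of Theorem 2.* By Theorem 1, $F$ is continuous up to the real axis for $0<|z|\le z_0$. By (24), $\eta F(i\eta)\to0$, so $\mathcal N$ has no atom at zero. Stieltjes inversion gives $g(\varepsilon)=-\pi^{-1}\operatorname{Im}F(-\varepsilon+i0)$.

Let $D=2$. The error in (3) contributes $o(\ln(1/|z|))$ to (2). The region $|k|^2<|z|$ contributes $O(1)$, and outside it $(Q+z)^{-1}=Q^{-1}+O(|z||k|^{-4})$. Hence $F(z)=(\chi+o(1))\ln(1/|z|)$. Since $\operatorname{Im}Q^{-1}<0$, this proves (5).

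Let $D=3$. Now (24) makes $F$ continuous at zero. The matrix $-\operatorname{Im}R(k,0)$ is non-negative, and by (3) it is positive for small $k$. So $0<g(0)<\infty$.

For the next term, first fix $s=i\delta$ and use the original ensemble. Here $\operatorname{Im}A=W^{-2}$, so $G=WMW$ with $\|M\|\le1$. Let $\Theta$ project on $|k|>\Lambda\sqrt\eta$. Then
$$|F_s'(z)|=|\tau(G^2)|\le\|W^2\|_2^2\le C_s\eta^{-1/2},$$
$$|\tau(\Theta G^2)|\le\|\Theta W^2\|_2\|W^2\|_2\le C_s(\Lambda\eta)^{-1/2}.$$
On the remaining wavevectors, we differentiate (8) in $z$ by Cauchy's formula. Take $z=\lambda^2\zeta$ with $\operatorname{Im}\zeta>0$, and let first $\lambda\to0$ and then $\Lambda\to\infty$. The result is
$$\lambda F_s'(\lambda^2\zeta)\to-\int_{\mathbb R^3}\operatorname{tr}[Q_s(k)+\zeta]^{-2}\frac{dk}{(2\pi)^3}=-\frac\pi2\chi_s\zeta^{-1/2}.$$
Here $\chi_s$ is given by (4) with $Q_s$, and we used $\int_0^\infty x^2(qx^2+\zeta)^{-2}dx=\frac\pi4q^{-3/2}\zeta^{-1/2}$ for $q,\zeta\in\mathbb C_+$. The left side is bounded by $C_s(\operatorname{Im}\zeta)^{-1/2}$, so it can be integrated down to the real axis. Uniformly in $\arg z\in[0,\pi]$,
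$$F_s(z)-F_s(0)=-\pi\chi_s\sqrt z+o(|z|^{1/2}).\tag{26}$$

On the other hand, (17) and (24) give
$$|\partial_sF_s'(z)|\le C\delta^{-1/4}\int\frac{dk}{|k|^2(\delta|k|^2+\eta)}\le C\delta^{-3/4}\eta^{-1/2}.$$
This is integrable in both $\delta$ and $\eta$. Integrating from $0$ to $i\delta$ in $s$, and along $0\to i|z|\to z+i|z|\to z$ in $z$, we get
$$\big|[F(z)-F(0)]-[F_{i\delta}(z)-F_{i\delta}(0)]\big|\le C\delta^{1/4}|z|^{1/2}.$$
Since $\chi_{i\delta}\to\chi$, Eq. (26) holds for $s=0$. Its imaginary part at $z=-\varepsilon+i0$ is (6).

For scalar vibrations write $Q(k)=k\cdot\hat\sigma k$. The integral in (4) equals $|S^{D-1}|(\det\hat\sigma)^{-1/2}$. This follows by a change of variables when $\hat\sigma$ is $i$ times a positive matrix, and by analytic continuation whenever $\operatorname{Im}\hat\sigma>0$. Thus $\chi\ne0$. ∎

*Proof of the Corollary.* Up to the positive factor $\Delta$, the force constants are uniform on $[-1,1]$, shifted by $s=1/\Delta$. Apply the proof of Theorem 1 around each shift in $(-1,1)$. It shows that $Q_s$ and $\chi_s$ extend continuously from $\mathbb C_+$ to this interval, with the values appearing in the theorems.

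(i) The symmetry $a\to-a$ gives $Q_{i\delta}=-\overline{Q_{i\delta}}$. So $Q_0$ is $i$ times a positive matrix, and $\chi_0$ is a positive multiple of $e^{-3\pi i/4}$. By continuity, $c_\pm<0$ for large $\Delta$. The holomorphic function $\chi_s$ is not identically zero, so its boundary zeros have measure zero by the theorem of F. and M. Riesz.

(ii) Cubic symmetry makes $Q_s$ a multiple $\sigma(s)$ of the quadratic part of $L$. The formulae for $c_\pm$ follow from (4), and $\vartheta\to\pi/2$ as $s\to0$. It remains to show that $\vartheta$ becomes arbitrarily small.

For real $s>1$ we have $\langle\xi_0,\Sigma_s(0,0)\xi_0\rangle=\mathbb E\sum_j(a_{(0,j)}+s)|\xi_j|^2$. If $\xi_0$ is the gradient of a linear function, the stationary field $\xi$ obeys the linear relations (L3). Equations (20) and (21), with $\delta=0$ and weights $y_e=(1+a_e)/2$, then give $\sigma(s)\ge c>0$ by the Cauchy–Schwarz inequality.

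The function $\ln\sigma$ has imaginary part in $(0,\pi)$ on $\mathbb C_+$. Its Herglotz representation gives, for $1<s<2$,
$$\ln\frac{\sigma(2)}{\sigma(s)}=\frac1\pi\int_{-\infty}^1\vartheta(x)\Big(\frac1{s-x}-\frac1{2-x}\Big)dx.$$
The left side stays bounded as $s\downarrow1$. Hence $\int_0^1\vartheta(x)(1-x)^{-1}dx<\infty$, and $\liminf_{x\uparrow1}\vartheta(x)=0$. ∎

We still have to check the conditions on the lattice.

**Lemma 5.** *The nearest-neighbour scalar lattices $\mathbb Z^D$, $D\ge2$, and the scalar and vector f.c.c. lattices are admissible.*

*Proof.* On $\mathbb Z^D$, (L1) is immediate. Let $B$ consist of the bonds at $0$ and at $2\mathbf e_1$, and take $\varphi=1_0-1_{2\mathbf e_1}$, with $\psi$ on the two bonds joining these sites. The translates of $B$ by $\{x:\sum x_i\in4\mathbb Z\}$ partition all bonds. Going round a plaquette gives (L3).

For the vector f.c.c. lattice, use cubic coordinates. The sites are the integer points with even coordinate sum, and the bond vectors $v$ are the permutations of $(\pm1,\pm1,0)$. Tile space by the translates of $[0,16]^3$ under the lattice generated by $(16,0,0)$, $(8,16,0)$ and $(4,8,16)$. Call a site *inner* if it lies in an open tile, and a *wall site* otherwise. A cell consists of all bonds with an end at an inner site of a given tile. The cells are disjoint. Rigid motions below are infinitesimal.

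*(a) The inner sites of a tile, with the bonds between them, are rigid.* These are the sites in $[1,15]^3$, whose corners are not sites. Each non-site $p\in[2,14]^3\cap\mathbb Z^3$ is the centre of an octahedron of sites, which is rigid. Each corner of $p+[-1,1]^3$ is tied to it by three independent bonds. These fourteen-site clusters cover the inner sites. Two clusters whose centres differ by a bond vector share a tetrahedron, so all the clusters move together.

*(b) They remain rigid after one bond is deleted.* Each bond between inner sites lies in a tetrahedron with a vertex in $[2,14]^3$. It therefore belongs to a planar hexagonal wheel of inner sites centred at that vertex. In such a wheel, the sum of the six rim strains equals the sum of the six spoke strains. The strain of the bond is thus determined by the others.

*(c) Each wall site $x$ has four bonds to inner sites, any three of which are independent.* In each case below, their directions are $\mathbf e_1\pm\mathbf e_2$ and $\mathbf e_1\pm\mathbf e_3$, up to signs and permutations.

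All walls lie at levels in $4\mathbb Z$. If $x$ has just one even coordinate, say $x_1$, choose $s_2,s_3=\pm1$ with $x_j+s_j\notin4\mathbb Z$. Then $x+(\pm1,s_2,0)$ and $x+(\pm1,0,s_3)$ are inner.

If all coordinates of $x$ are even, the staggering of the tiles leaves two cases. In the first, one tile fills a half-space near $x$, and the four neighbours on that side are inner. In the second, $x$ lies between two layers of tiles, where a single wall of the upper layer crosses a perpendicular wall of the lower one. Then $x+(\pm1,0,1)$ and $x+(0,\pm1,-1)$ are inner, up to exchanging the first two axes.

To prove (L3), delete one bond and suppose that the remaining cell strains vanish in a large ball around $e$. By (a) and (b), the inner sites of each nearby tile move rigidly. Two tiles sharing part of a face have three non-collinear wall sites in common, each still tied to either tile by three independent bonds. So their motions agree. By (c) the wall sites follow, and $\nabla_eu=0$. Finite-dimensional linear algebra now gives (L3).

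To prove (L2), consider displacements of the inner sites of one tile that are orthogonal to rigid motions. By (a), each has the form $\nabla^*\psi$, with $\psi$ on the bonds between inner sites. For $e\in B$, the functional $\nabla_e$ is represented by a non-zero field on at most two inner sites. Such a field is not a rigid motion, so $\nabla_e$ does not vanish on this space. A generic element $\varphi$ therefore strains every bond of $B$.

To prove (L1), note that a strain-free plane wave is a rigid motion, so $L(k)>0$ for $k\ne0$. The quadratic part of $L$ at polarization $u$ is proportional to $\sum_v(k\cdot v)^2|u\cdot v|^2$. This is positive for $k,u\ne0$, because the matrices $v\otimes v$ span the symmetric matrices.

For scalar f.c.c. vibrations the same argument applies, with constants in place of rigid motions and triangles in place of wheels. ∎

Several questions lie outside these results. The chain is excluded because it violates (L3). For vector vibrations in three dimensions we have not ruled out an accidental cancellation in (4) for special distributions. We do not claim that $Q$ equals its CPA value, and we give no estimate of the energy range in which the singular term dominates. Finally, the force constants of a liquid are correlated through the atomic positions, whereas the proof uses their independence.

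In conclusion, on admissible lattices and under assumption (A), the averaged Green function at small wavevector and energy is that of an elastic medium with complex moduli, although every spring is lossless. Such absorption in a lossless mixture goes back to Dykhne's work on two-phase conductors [13]. It fixes the zero-energy form of the DOS, Eqs. (5) and (6), and the distribution and the lattice enter the singular term only through the complex number $\chi$. For the f.c.c. model of Ref. [1], the moduli are complex for every $\Delta>1$, including the range below the mean-field threshold $\Delta_*\simeq1.3$.

---

[1] S. N. Taraskin and S. R. Elliott, *Disorder-induced zero-energy spectral singularity for random matrices with correlations*, arXiv:cond-mat/0111276.

[2] S. Sastry, N. Deo and S. Franz, Phys. Rev. E **64**, 016305 (2001).

[3] W. Schirmacher, T. Bryk and G. Ruocco, Proc. Natl. Acad. Sci. USA **119**, e2119288119 (2022); S. Mossa, T. Bryk, G. Ruocco and W. Schirmacher, arXiv:2302.02681.

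[4] S. Jin, X. Fan and M. Baggioli, arXiv:2409.09965.

[5] L. Pastur and A. Figotin, *Spectra of Random and Almost-Periodic Operators* (Springer, 1992); L. Li, W. Wang and S. Zhang, arXiv:2601.08796, Sec. 2.

[6] A. Dicke and I. Veselić, arXiv:2003.09849.

[7] T. Dang, Y. Gorb and S. Jiménez Bolaños, arXiv:2608.05077.

[8] K. Golden and G. Papanicolaou, Commun. Math. Phys. **90**, 473 (1983).

[9] J. G. Conlon and A. Naddaf, New York J. Math. **6**, 153 (2000); J. Bourgain, J. Stat. Phys. **172**, 314 (2018).

[10] P. Lloyd, J. Phys. C **2**, 1717 (1969).

[11] W. Rudin, *Lectures on the Edge-of-the-Wedge Theorem* (American Mathematical Society, 1971).

[12] T. W. Gamelin, *Uniform Algebras and Jensen Measures* (Cambridge University Press, 1978).

[13] A. M. Dykhne, Sov. Phys. JETP **32**, 63 (1971).
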